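# Depth of SympFNO: Lower Bounds and Behrend-Type Constructions for the Cubic Schrödinger Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Two layers of the Symplectic Fourier Neural Operator (SympFNO) reproduce the linear Schrödinger flow on any number of modes. We ask how many layers the cubic flow requires. The time step is fixed, the inputs have frequencies at most $K$ and lie in a fixed small ball of the Wiener algebra, and the error is measured relative to the cube of the amplitude. At any fixed small accuracy, the optimal depth of networks without quadratic terms is $\Theta(\log K)$, even if arbitrary weights and polynomial degrees are allowed. In dimension two and higher, the same order is optimal among all networks whose gain, a measure of weight size, stays bounded. In dimension one, quadratic shears break this barrier, although the equation has no quadratic term. Behrend's progression-free sets give depth $O(\sqrt{\log K})$ at bounded gain, and unbounded gain gives depth independent of $K$. Bounded gain still requires depth $\Omega((\log K)^{1/81})$, by bounds of Kelley–Meka type.

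## 1 Introduction

Nonlinear dispersive equations describe optical pulses, water waves and condensates. They are commonly simulated by alternating a Fourier multiplier with a pointwise nonlinearity. Each alternation costs a pair of Fourier transforms, so the number of alternations determines the cost.

Learned solvers keep this pattern and train its coefficients. SympFNO (Doan et al., 2026) does so with three symplectic layers: Fourier Shear, Nonlinear Shear and Physical Rotation. It has no hidden channels, and its authors propose to compensate by stacking layers. For linear dynamics, their Theorem 6 shows that two layers realize any truncated symplectic multiplier, at any bandwidth.

For nonlinear dynamics the picture is incomplete. Their Theorem 10 approximates split-step maps with sufficiently many layers, but does not say how many the Schrödinger flow needs. Every layer has free parameters at every frequency, so one might hope that a bounded depth again suffices. Counting parameters cannot exclude this, because there is only one target map.

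### 1.1 Our Contributions

We determine how the depth must grow with the input bandwidth $K$ for the cubic Schrödinger equation on the $D$-dimensional torus. The input class, the error and the gain are defined in Section 2.

Table 1: Smallest depth as $K\to\infty$, for a fixed time step and a fixed accuracy $\varepsilon\le1/200$. Bounded gain means gain at most a sufficiently large constant independent of $K$.

| Networks | $D=1$ | $D\ge2$ |
|---|---|---|
| No quadratic terms, any gain | $\Theta(\log K)$ | $\Theta(\log K)$ |
| All layers, bounded gain | $\Omega((\log K)^{1/81})$ and $O(\sqrt{\log K})$ | $\Theta(\log K)$ |
| All layers, any gain | $\Theta(1)$ | $O(\log K)$; lower bound open |

The table combines three results.

(i) Without quadratic terms, and for $K^{-1/2}\le\varepsilon\le1/200$, the optimal depth is of order $\varepsilon^{-2}\log K$, up to a factor $\log(1/\varepsilon)$. The upper bound uses a network that conserves mass exactly (Theorems 1 and 3).

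(ii) At bounded gain, no SympFNO has depth independent of $K$. In dimension two, which is the dimension of the Schrödinger benchmark of Doan et al., the order $\log K$ is sharp (Theorems 2 and 3).

(iii) On the circle, Nonlinear Shears are asymptotically more efficient than Physical Rotations, although the latter were designed for this equation (Theorem 4).

### 1.2 Related Works

Symplectic networks have universal approximation theorems in finite dimensions (Jin et al., 2020). Operator versions include those of Makara et al. (2026) and Zhang et al. (2026), and the latter is proved to approximate sufficiently smooth Hamiltonian flows on compact sets. These universality theorems do not bound the necessary depth.

Operator-learning theory gives upper bounds for Fourier neural operators (Kovachki et al., 2021) and lower bounds for worst-case operators in smoothness classes (Lanthaler and Stuart, 2023). Häger and Pfister (2021) study the depth of learned split-step networks for the Schrödinger equation empirically. We know of no earlier depth lower bound for this flow that allows freely learned multipliers.

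Splitting methods for rough data are analyzed by Ostermann et al. (2022), whose filtered scheme uses steps of order $K^{-2}$ to retain frequency $K$. Stratified random times appear in Hofmanová et al. (2020), Lin and Zhou (2026), and the preprint *First-order randomized splitting* (2027). For linear evolutions, random product formulas need a number of steps logarithmic in the dimension (Chen et al., 2021). Theorem 3 uses these ideas, and its role is to show that the lower bounds are attained.

Combinatorics supplies the other tools: the rank bound of Alon (2009), Szemerédi's cube argument, the construction of Behrend (1946), and the theorem of Kelley and Meka (2023) as sharpened by Bloom and Sisask (2023). Chandra et al. (1983) used progression-free colorings to obtain a $\sqrt{\log}$ bound in communication complexity. The quadratic exponents in Lemma 6(b) follow the degeneration technique of Strassen (1987). Obtaining a cubic response from two quadratic interactions is known in optics as cascading (Stegeman et al., 1996).

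What is new here is the reduction from network depth to these combinatorial questions, and the synthesis of the full nonlinear flow from three-wave interactions.

## 2 Preliminaries

We work on $(\mathbb R/2\pi\mathbb Z)^D$ with normalized measure, and layers act on functions. Write the state as $\psi=q+ip=\sum_k\psi_ke_k$, where $e_k(\xi)=e^{ik\cdot\xi}$. The Wiener norm is $\|\psi\|=\sum_k|\psi_k|$. Put
$$Q_K=\{k\in\mathbb Z^D:|k|_\infty\le K\},\qquad \mathcal B_K=\{\psi:\ \|\psi\|\le\tfrac14,\ \psi_k=0\text{ for }k\notin Q_K\}.$$

The benchmark Hamiltonian is $\int(\frac12|\nabla\psi|^2-\frac14|\psi|^4)$. After multiplying $\psi$ by $\sqrt\tau$, a time step $\tau>0$ becomes the time-one map $\Phi$ of
$$\partial_t\psi=i\tau\Delta\psi+i|\psi|^2\psi .$$
For a bounded kernel $\kappa$, define a cubic map by
$$F[\kappa](v)_{k_4}=i\sum_{k_1-k_2+k_3=k_4}\kappa(k_1,k_2,k_3)\,v_{k_1}\bar v_{k_2}v_{k_3}.$$
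It satisfies $\|F[\kappa](v)\|\le\sup|\kappa|\,\|v\|^3$. The function $v=e^{-it\tau\Delta}\psi(t)$ solves
$$\dot v=F[e^{it\tau\Omega}](v),\qquad \Omega=|k_4|^2-|k_1|^2+|k_2|^2-|k_3|^2=2(k_1-k_2)\cdot(k_3-k_2).\tag{1}$$
Hence $\Phi$ is defined on $\mathcal B_K$, and
$$e^{-i\tau\Delta}\Phi(\psi)=\psi+F\Big[\int_0^1e^{it\tau\Omega}dt\Big](\psi)+O(\|\psi\|^5).\tag{2}$$

**Definition 1** (Network and depth). A *multiplier* acts on $(\hat q_k,\hat p_k)$ by a matrix $M(k)=M(-k)\in SL_2(\mathbb R)$, which is the identity outside a finite set of retained modes. A *pointwise map* is one of
$$(q,p)\mapsto(q,p+g(q)),\qquad(q,p)\mapsto(q+h(p),p),\qquad\psi\mapsto e^{i\alpha(|\psi|^2)}\psi,$$
where $g,h,\alpha$ are real polynomials without constant term. A *network of depth* $L\ge1$ is a composition
$$G=M_L\circ N_L\circ\cdots\circ M_1\circ N_1\circ M_0$$
of multipliers $M_l$ and pointwise maps $N_l$. It is *quadratic-free* if no $g$ or $h$ has a term of degree two.

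A multiplier is a product of two Fourier Shear layers (Doan et al., 2026, Theorem 6). The smallest depth therefore agrees with the smallest number of SympFNO layers up to a constant factor. All networks made of Fourier Shears and Physical Rotations are quadratic-free.

**Definition 2** (Gain and error). For $1\le l\le L+1$, let $P_l$ be the derivative at $0$ of $M_{l-1}\circ N_{l-1}\circ\cdots\circ M_0$. Its symbol satisfies $P_l(k)=P_l(-k)\in SL_2(\mathbb R)$. The *gain* $W$ is the largest of three numbers: $2$, $\sup_{l,k}\|P_l(k)\|_{\rm op}$, and the sum of the absolute values of all polynomial coefficients of $G$. The *error* is
$$\mathcal E_K(G)=\sup_{0\ne\psi\in\mathcal B_K}\frac{\|G(\psi)-\Phi(\psi)\|_{L^2}}{\|\psi\|^3}.$$

**Remark 1** (Normalization). By (2), the denominator is the scale of the nonlinear effect, so the linear propagator has error of order one. Appendix A treats the unweighted error. At $\tau=10^{-2}$, the rescaled Schrödinger initial data of Doan et al. lie in $\mathcal B_3$.

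Throughout, $c$ and $C$ are positive absolute constants unless a dependence is shown.

## 3 Methodology

The lower bounds examine how three plane waves generate a fourth. The constructions on the circle produce that interaction in two stages, through an intermediate frequency.

### 3.1 Four-Wave Coefficient

**Definition 3** (Four-wave coefficient). For $k,x,y\in\mathbb Z^D$, the *parallelogram* $(k;x,y)$ has vertices
$$k_1=k+x,\qquad k_2=k,\qquad k_3=k+y,\qquad k_4=k+x+y,$$
which may coincide. It is *resonant* if $x\cdot y=0$. Take $\psi=z_1e_{k_1}+z_2e_{k_2}+z_3e_{k_3}$, and expand $(e^{-i\tau\Delta}G(\psi))_{k_4}$ in the variables $z_j,\bar z_j$. We denote the coefficient of $z_1\bar z_2z_3$ by $2i\,\Gamma_G(k;x,y)$.

For the true flow, (2) gives $\Gamma_\Phi=\int_0^1e^{2it\tau x\cdot y}dt$. Thus
$$\Gamma_\Phi=1\ \text{ if }x\cdot y=0,\qquad|\Gamma_\Phi|\le\frac1{\tau|x\cdot y|}\ \text{ otherwise}.\tag{3}$$
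An accurate network must therefore distinguish resonant parallelograms from strongly nonresonant ones.

### 3.2 Potentials

**Definition 4** (Potential). A *potential* of degree $\nu\in\{3,4\}$ and rank $r$ is an expression
$$V(\psi)=\sum_{l=1}^rc_l\int\prod_{j=1}^\nu(m_{lj}q).$$
Here $c_l\in\mathbb R$, and each $m_{lj}$ is a scalar Fourier multiplier whose symbol is real, even, finitely supported and bounded by one. The *weight* of $V$ is $\sum_l|c_l|$. A *phase multiplier* is a multiplier of the form $\psi_k\mapsto e^{i\theta_k}\psi_k$, with $\theta$ real, even and finitely supported.

If $U$ is a phase multiplier, the Hamiltonian flow of $V\circ U$ is exactly a network of depth $2^\nu r$ (Lemma 5). We therefore look for potentials of small rank that select prescribed interactions.

**Definition 5** (Line potential). Let $D=1$. A *$(\Lambda,n)$-line potential* is a function
$$V(\psi)=\sum_{j=0}^n2\lambda_j\operatorname{Re}\big(\hat q_{a(j)}\,\hat q_{b(j)}\,\overline{\hat q_{a(j)+b(j)}}\big),\qquad a(j)=a_0+a_1j,\quad b(j)=b_0+b_1j,$$
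where $a_0,a_1,b_0,b_1$ are integers in $[1,\Lambda]$ and $\lambda_j\in[-\Lambda,\Lambda]$.

**Remark 2** (Where progressions enter). Suppose $a_1=b_1$. The frequencies $a(j_1)$ and $b(j_2)$ add up to $a(j_3)+b(j_3)$ exactly when $j_1+j_2=2j_3$. Inside a progression-free set of indices, this forces $j_1=j_2=j_3$, so only the desired interactions survive.

## 4 Theoretical Framework

### 4.1 Lower Bounds

The first theorem restricts neither the weights, nor the polynomial degrees, nor the number of retained modes.

**Theorem 1** (Quadratic-free networks). *Let $D\ge1$, $\tau>0$, $K\ge K_0(\tau)$ and $K^{-1/2}\le\varepsilon\le1/200$. Every quadratic-free network with $\mathcal E_K(G)\le\varepsilon$ has depth*
$$L\ge\frac{c\log K}{\varepsilon^2\log(1/\varepsilon)}.$$
*Appendix B.1 contains the proof.*

Quadratic terms let a network filter sums and differences of input frequencies, and the rank argument behind Theorem 1 then fails. A coloring argument replaces it.

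**Theorem 2** (All networks). *Let $\tau>0$ and $K\ge K_0(\tau)$. Every network of depth $L$ and gain $W$ with $\mathcal E_K(G)\le1/200$ satisfies*
$$L\log W\ge c\log K\quad\text{if }D\ge2,\qquad\qquad L\log W\ge c(\log K)^{1/81}\quad\text{if }D=1.$$
*Appendix B.2 contains the proof.*

### 4.2 Constructions

The next theorem matches Theorem 1 up to the factor $\log(1/\varepsilon)$. At fixed accuracy it also matches Theorem 2 for $D\ge2$. Equally spaced splitting needs exponentially more layers (Theorem 6).

**Theorem 3** (Logarithmic depth with exact mass conservation). *Let $D\ge1$, $\tau>0$, $K\ge2$ and $0<\varepsilon\le1/2$. There is a network of phase multipliers and Physical Rotations with gain $2$, error $\mathcal E_K(G)\le\varepsilon$ and depth*
$$L\le C(D)\,\varepsilon^{-2}\log(K/\varepsilon).$$
*It conserves $\|\psi\|_{L^2}$ and retains only modes with $|k|_\infty\le CK\log(1/\varepsilon)$. Appendix B.3 contains the proof.*

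On the circle, the hypothesis of Theorem 1 cannot be removed. Nor can the one-dimensional bound of Theorem 2 be raised to $\log K$ or freed from the gain.

**Theorem 4** (Sublogarithmic depth on the circle). *Let $D=1$, $\tau>0$ and $0<\varepsilon\le1/2$. There is $A=A(\varepsilon,\tau)$ such that, for every $K\ge2$, error $\mathcal E_K(G)\le\varepsilon$ is achieved by each of the following:*

*(a) a network of depth at most $A\sqrt{\log K}$ and gain at most $A$;*

*(b) a network of depth at most $A$ and gain at most $e^{AK^2}$.*

*Both consist of multipliers and shears of degree at most three, and retain only modes with $|k|\le AK$. Appendix B.4 contains the proof.*

## 5 Discussion

The bandwidth-independent depth of the linear theory does not extend to the cubic Schrödinger flow at bounded gain. The loss is only logarithmic, however. On the circle there is also a cost to building in too much structure. The flow is odd and conserves mass, yet networks whose layers are all odd, or all conserve mass, are quadratic-free. They are therefore asymptotically deeper than the networks of Theorem 4.

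These are worst-case statements for large $K$, with no decay imposed on the input spectrum inside $Q_K$. They do not conflict with the success of four layers on the low-frequency data of Doan et al. The constant that our proof gives in Theorem 4 is at least exponential in $1/\varepsilon$. We ran no experiments and do not claim that training finds these networks.

Two gaps remain in Table 1. For $D\ge2$ we have no growing depth lower bound when quadratic terms and arbitrary gain are both allowed. For $D=1$ at bounded gain, the exponent of $\log K$ is only located between $1/81$ and $1/2$.

## A Additional Theory

**Theorem 5** (Unweighted error). *For every $W\ge2$ there is $\eta(W)>0$ with the following property. For networks of gain at most $W$, Theorem 2 and the case $\varepsilon=1/200$ of Theorem 1 remain true if the error hypothesis is replaced by $\sup_{\psi\in\mathcal B_K}\|G(\psi)-\Phi(\psi)\|_{L^2}\le\eta(W)$.*

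*Proof.* Use the factorization (4) below, and allow $q,p$ to be complex elements of the Wiener algebra. Each factor is then entire. Let $\gamma_l$ be the sum of the absolute values of the coefficients of $N_l$. On a ball of radius depending only on $W$, the $l$-th factor moves a point $u$ by at most $C(W)\gamma_l\|u\|^2$. Since $\sum_l\gamma_l\le W$, all partial compositions have norm at most $2\|u\|$ on a smaller such ball.

Cauchy's estimates now bound the Taylor remainder of $G$ after degree three by $C(W)\|u\|^4$, on a ball depending only on $W$. The averaging in the proof of Lemma 1 gives
$$|\Gamma_G-\Gamma_\Phi|\le\eta\rho^{-3}+C(W)\rho\qquad\text{for }0<\rho\le\rho_0(W).$$
Choose $\rho$, and then $\eta$, so that the right side is at most $14/200$. The proofs of Theorems 1 and 2 use the error hypothesis only through this inequality. □

**Theorem 6** (Equal steps). *Consider the splitting with $L$ rotations $\psi\mapsto e^{i|\psi|^2/L}\psi$ at times $t_l=t_0+l/L$, with exact linear evolution on $Q_K$. If its error $\mathcal E_K$ is at most $1/200$, then $7L>K-\lceil100/\tau\rceil$.*

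*Proof.* Here $\Gamma_G=L^{-1}\sum_le^{2i\tau t_lx\cdot y}$ on parallelograms in $Q_K$. Let $a=\lceil100/\tau\rceil$. Dirichlet's approximation theorem gives an integer $1\le b\le7L$ such that $2\tau ab/L$ is within $1/L$ of $2\pi\mathbb Z$. Suppose $a+7L\le K$, and take the parallelogram $(0;a,b)$ on the first axis. The $L$ phases lie in an arc of length one, so $|\Gamma_G|\ge\cos\frac12$. But $|\Gamma_\Phi|\le1/100$ by (3), which contradicts Lemma 1. □

## B Full Proofs

### B.1 Proof of Theorem 1

**Lemma 1** (Error controls the coefficient). *If $\mathcal E_K(G)\le\varepsilon$, then $|\Gamma_G-\Gamma_\Phi|\le14\varepsilon$ on every parallelogram with vertices in $Q_K$.*

*Proof.* In Definition 3 take $z_j=\rho e^{i\theta_j}$, so that $\|\psi\|\le3\rho$. Average the $k_4$-th coefficient of $e^{-i\tau\Delta}(G(\psi)-\Phi(\psi))$ against $e^{-i(\theta_1-\theta_2+\theta_3)}$. Among monomials of degree at most three, only $z_1\bar z_2z_3$ survives. Hence $2\rho^3|\Gamma_G-\Gamma_\Phi|\le27\varepsilon\rho^3+O(\rho^4)$. Let $\rho\to0$. □

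Put $f_l=N_l'(0)^{-1}N_l$. This is $N_l$ with the linear coefficient of $g$ or $h$ deleted. Since $P_{l+1}=M_lN_l'(0)P_l$, we have
$$G=P_{L+1}\circ(P_L^{-1}f_LP_L)\circ\cdots\circ(P_1^{-1}f_1P_1).\tag{4}$$
Write $f_l''$ and $f_l'''$ for the derivatives of $f_l:\mathbb R^2\to\mathbb R^2$ at $0$, extended multilinearly to $\mathbb C^2$.

**Lemma 2** (The coefficient of a network). *Let $\mathbf e=(1/2,-i/2)^\top$, and define*
$$u_{l1}=P_l(k_1)\mathbf e,\quad u_{l2}=P_l(k_2)\bar{\mathbf e},\quad u_{l3}=P_l(k_3)\mathbf e,\quad w_l=e^{i\tau|k_4|^2}(1,i)P_{L+1}(k_4)P_l(k_4)^{-1}.$$
*Put $\zeta_1=y$, $\zeta_2=2k+x+y$ and $\zeta_3=x$. With $\{j,j',j''\}=\{1,2,3\}$,*
$$2i\Gamma_G=\sum_lw_lf_l'''[u_{l1},u_{l2},u_{l3}]+\sum_{j=1}^3\sum_{l<m}w_mf_m''\Big[u_{mj},\,P_m(\zeta_j)P_l(\zeta_j)^{-1}f_l''[u_{lj'},u_{lj''}]\Big].\tag{5}$$

*Proof.* The derivatives of the input $(q,p)$ with respect to $z_1,\bar z_2,z_3$ are $\mathbf e\,e_{k_1}$, $\bar{\mathbf e}\,e_{-k_2}$ and $\mathbf e\,e_{k_3}$. Each bracketed factor in (4) is tangent to the identity. By the chain rule, the mixed third derivative has two kinds of terms. Either one factor is differentiated three times, or factor $l$ combines two of the inputs and a later factor $m$ combines the result with the remaining input $j$. Frequencies add under pointwise products, so the intermediate frequency is $\zeta_j$. □

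We use the following theorem of Alon (2009). If a real $n\times n$ matrix has diagonal entries of absolute value at least $1/2$ and off-diagonal entries of absolute value at most $\delta$, where $1/(2\sqrt n)\le\delta<1/4$, then its rank is at least $c\log n/(\delta^2\log(1/\delta))$.

*Proof of Theorem 1.* Work on the first coordinate axis and put $n=\lfloor K/2\rfloor$. Define
$$B_{ab}=\Gamma_G(a;\,n,\,b-a),\qquad1\le a,b\le n.$$
The vertices are $k_1=a+n$, $k_2=a$, $k_3=b$ and $k_4=b+n$, all in $Q_K$.

*Step 1. Small rank.* All $f_l''$ vanish, so only the first sum in (5) remains. Its $l$-th term pairs $u_{l1}\otimes u_{l2}\in\mathbb C^4$, which depends only on $a$, with a linear functional that depends only on $b$. Thus $\operatorname{rank}B\le4L$ and $\operatorname{rank}\operatorname{Re}B\le8L$.

*Step 2. Closeness to the identity.* For $K\ge K_0(\tau)$ we have $1/(\tau n)\le K^{-1/2}\le\varepsilon$. By (3) and Lemma 1, every entry of $\operatorname{Re}B-I$ has absolute value at most $15\varepsilon$. Alon's theorem with $\delta=15\varepsilon$ gives the bound. □

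### B.2 Proof of Theorem 2

Fix an integer $m=m(\tau)\ge1$ with $\tau m^2\ge100$. Call two lists of parallelograms *balanced* if they have the same length, at most four, and give the same multiset of values for each of $x$, $y$ and $2k+x+y$.

**Lemma 3** (An accurate network colors the frequencies). *If $\mathcal E_K(G)\le1/200$, then $Q_K\cap m\mathbb Z^D$ has a coloring with $\chi$ colors, where $\log(2\chi)\le CL\log W$, with the following property. Two balanced lists whose vertices all have one color contain equally many resonant parallelograms.*

*Proof.* Let $\pi(k)\in[-W,W]^{4L+6}$ list the entries of $P_1(k),\dots,P_{L+1}(k)$ and the real and imaginary parts of $e^{i\tau|k|^2}$. Inversion in $SL_2$ is linear in the entries. So (5) is a polynomial of degree at most eight in the values of $\pi$ at the four vertices and at $\zeta_1,\zeta_2,\zeta_3$. The absolute values of its coefficients sum to at most $CW^2$. Its Lipschitz constant in the maximum norm is therefore at most $CW^9$.

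Partition $[-W,W]^{4L+6}$ into $\chi\le(CW^{10})^{4L+6}$ boxes of side at most $cW^{-9}$. Color $k$ by the box containing $\pi(k)$, and fix one point in each box. If all four vertices have one color, replacing their values of $\pi$ by that point changes $\Gamma_G$ by at most $1/100$. After this replacement, (5) expresses $\Gamma_G$ as
$$X(x)+Y(y)+Z(2k+x+y),$$
with functions $X,Y,Z$ depending only on the color. This expression has equal sums over balanced lists.

By Lemma 1, (3) and the choice of $m$, the expression is within $0.01+0.07+0.01=0.09$ of the indicator of resonance. The two counts thus differ by at most $8\cdot0.09<1$, so they are equal. □

*Proof of Theorem 2.* Put $n=\lfloor K/m\rfloor$, and divide all frequencies in $m\mathbb Z^D$ by $m$. This preserves balance and resonance.

*Case 1: $D\ge2$.* Work in the square $\{1,\dots,n\}^2$ of a coordinate plane. Let $S$ be a subset of density $\sigma\ge4/n$, and let $u$ be one of $(1,0)$, $(0,1)$, $(1,1)$. At most $2n$ lines of direction $u$ cover the square. By Cauchy–Schwarz, the number of unordered pairs of points of $S$ on a common line is at least
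$$\tfrac12\big(|S|^2/(2n)-|S|\big)\ge|S|^2/(8n).$$
So for some integer $1\le t<n$, the set $S\cap(S-tu)$ has density at least $\sigma^2/8$.

Suppose $n\ge2048\chi^4$. Start with the largest color class and apply this step once in each of the three directions. We obtain a monochromatic set $k+\{0,a\}+\{0,b\}+\{0,d\}$, where $a,b,d$ are positive multiples of $(1,0)$, $(0,1)$, $(1,1)$ respectively. Consider the parallelograms based at $k$ with the following sides $(x,y)$:
$$\begin{aligned}&\text{first list:}&&(a,b),\quad(a+b,d),\quad(b,0),\quad(0,b+d);\\&\text{second list:}&&(b,d),\quad(a,b+d),\quad(a+b,0),\quad(0,b).\end{aligned}$$
In both lists, $x$ runs through $0,a,b,a+b$, and $y$ runs through $0,b,d,b+d$. The sum $x+y$ runs through $b,\ a+b,\ b+d,\ a+b+d$. So the lists are balanced. The first has three resonant members and the second has two, contradicting Lemma 3.

Hence $n<2048\chi^4$. For $K\ge K_0(\tau)$ this gives $L\log W\ge c\log K$.

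*Case 2: $D=1$.* Bloom and Sisask (2023, Theorem 1) prove that a subset of $\{1,\dots,N\}$ without nontrivial three-term progressions has size at most $N\exp(-c(\log N)^{1/9})$, for large $N$. Consequently, every $r$-coloring of $w(r)=\lceil\exp(C\log^9(2r))\rceil$ consecutive integers contains a monochromatic three-term progression.

Let $n_1=w(\chi)$ and $n_2=w(\chi n_1^2)$, and suppose $n\ge n_1n_2$. Take $n_2$ consecutive blocks of length $n_1$ in $\{1,\dots,n\}$. Label each block by the color and relative position of one monochromatic progression in it. There are at most $\chi n_1^2$ labels, so three blocks in progression share a label. This gives a monochromatic set $k+\{-a,0,a\}+\{-b,0,b\}$ with $a,b>0$.

Take parallelograms centered at $k$, so that $k_1+k_3=2k$ for each. The list with sides $(0,0),(2a,2b)$ and the list with sides $(2a,0),(0,2b)$ are balanced. They have one and two resonant members, contradicting Lemma 3. Hence $\log n<\log(n_1n_2)\le C\log^{81}(2\chi)$, which gives the claim. □

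### B.3 Proof of Theorem 3

For a homogeneous polynomial map $F$ on the Wiener algebra, let $\|F\|=\sup_{\|u\|\le1}\|F(u)\|$. By polarization, a quadratic or cubic $F$ is $C\|F\|$-Lipschitz on the unit ball.

Given a cutoff $K'$, put $\omega(k)=|k|^2$ on $Q_{K'}$ and $\omega(k)=0$ elsewhere. Let $S_t$ be the phase multiplier with symbol $e^{-it\tau\omega(k)}$.

**Lemma 4** (From cubic terms to the full flow). *Let $0<\delta\le1/2$, $K'\ge K\log_2(1/\delta)$ and $n\ge1/\delta$. Let $\kappa_t$ be a kernel, continuous in $t$ and bounded by one, that equals $e^{it\tau\Omega}$ whenever $k_1,\dots,k_4\in Q_{K'}$. Suppose that maps $B_1,\dots,B_n$ and cubic maps $F_1,\dots,F_n$ with $\|F_j\|\le2$ satisfy:*

*(i) $\|B_j(u)-u-F_j(u)/n\|\le\delta\|u\|^3/n$ for $\|u\|\le1$;*

*(ii) $\Theta_m=\frac1n\sum_{j\le m}F_j-F\big[\int_0^{m/n}\kappa_t\,dt\big]$ has norm at most $\delta$ for every $m\le n$.*

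*Then $\mathcal E_K(S_1\circ B_n\circ\cdots\circ B_1)\le C\delta$.*

*Proof.* Fix $\psi\in\mathcal B_K$ and put $\rho=\|\psi\|$. Let $v$ solve (1), and let $w$ solve $\dot w=F[\kappa_t](w)$, both starting at $\psi$. Both have norm at most $2\rho$ on $[0,1]$.

*Step 1. The cutoff.* Put $\|u\|_*=\sum_k2^{|k|_\infty/K}|u_k|$. The weight is even and submultiplicative, so $\|\dot v\|_*\le\|v\|_*^3$. Since $\|\psi\|_*\le2\rho\le1/2$, we get $\|v(t)\|_*\le3\rho$.

If one of the four frequencies lies outside $Q_{K'}$, then $|k_1|_\infty+|k_2|_\infty+|k_3|_\infty>K'$. Hence
$$\|F[e^{it\tau\Omega}-\kappa_t](v)\|\le2\delta\|v\|_*^3 .$$
Gronwall's inequality gives $\|v(1)-w(1)\|\le C\delta\rho^3$. The part of $v(1)$ outside $Q_{K'}$ has norm at most $\delta\|v(1)-\psi\|_*\le C\delta\rho^3$. Therefore $\|\Phi(\psi)-S_1w(1)\|\le C\delta\rho^3$.

*Step 2. Summation by parts.* Let $w_j=w(j/n)$. The path $w$ is $C\rho^3$-Lipschitz, so
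$$\sum_{j\le m}(\Theta_j-\Theta_{j-1})(w_{j-1})=\Theta_m(w_{m-1})-\sum_{j<m}\big(\Theta_j(w_j)-\Theta_j(w_{j-1})\big)=O(\delta\rho^3).$$
In the integral equation for $w$, freezing $w$ on each interval of length $1/n$ costs $O(\rho^3/n)$ in total. Thus
$$w_m=\psi+\frac1n\sum_{j\le m}F_j(w_{j-1})+O(\delta\rho^3).$$

*Step 3. Comparison.* Let $u_0=\psi$ and $u_j=B_j(u_{j-1})$. By (i) and comparison with $\dot y=3y^3$, we have $\|u_j\|\le\rho(1-6\rho^2)^{-1/2}\le2\rho$. By (i) again, the last display holds with $u$ in place of $w$. The discrete Gronwall inequality gives $\|u_n-w_n\|\le C\delta\rho^3$. Since $S_1$ is an isometry and the Wiener norm dominates the $L^2$ norm, the lemma follows. □

*Proof of Theorem 3.* Put $\delta=\varepsilon/C$, with $C\ge1$ from Lemma 4, and $K'=\lceil K\log_2(1/\delta)\rceil$. Choose $t_j$ independently and uniformly in $[(j-1)/n,j/n]$. Let
$$B_j=S_{-t_j}\circ R\circ S_{t_j},\qquad R(\psi)=e^{i|\psi|^2/n}\psi .$$
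Set $\tilde\Omega=\omega(k_4)-\omega(k_1)+\omega(k_2)-\omega(k_3)$, $\kappa_t=e^{it\tau\tilde\Omega}$ and $F_j=F[\kappa_{t_j}]$. Expanding the exponential in the Wiener algebra bounds the left side of (i) by $n^{-2}\|u\|^5$. So (i) holds for $n\ge1/\delta$.

The kernel of $\Theta_m$ is $n^{-1}\sum_{j\le m}(\kappa_{t_j}-\mathbb E\kappa_{t_j})$. It depends on the frequencies only through the integer $\tilde\Omega$, and $|\tilde\Omega|\le2DK'^2$. Apply Hoeffding's inequality to its real and imaginary parts. Condition (ii) then fails with probability at most
$$4n(4DK'^2+1)\,e^{-n\delta^2/8}.$$
This is less than one for $n=\lceil C(D)\delta^{-2}\log(K/\delta)\rceil$. Fix times for which (ii) holds, and apply Lemma 4. The network has depth $n$, each of its factors conserves mass, and its polynomial coefficients sum to one. □

### B.4 Proof of Theorem 4

Here $D=1$. The Hamiltonian vector field and the Poisson bracket are
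$$X_H=-2i\sum_k\frac{\partial H}{\partial\bar\psi_k}e_k,\qquad\{H,H'\}=2i\langle H,H'\rangle,\qquad\langle H,H'\rangle=\sum_k\Big(\frac{\partial H}{\partial\bar\psi_k}\frac{\partial H'}{\partial\psi_k}-\frac{\partial H}{\partial\psi_k}\frac{\partial H'}{\partial\bar\psi_k}\Big).$$
For a function $V$ of $q$ alone, $X_V=(0,-\nabla V)$. A phase multiplier $U$ is symplectic and isometric. So $X_{V\circ U}=U^{-1}X_VU$, and this field has the same norm as $X_V$.

**Lemma 5** (Exact realization). *Let $V$ be a potential of degree $\nu$, rank $r$ and weight $w$, and let $U$ be a phase multiplier. The time-$s$ flow of $V\circ U$ is $I+sX_{V\circ U}$. It is a network of depth $2^\nu r$ whose shears are monomials of degree $\nu-1$. Its symbols satisfy $\|P_l(k)\|_{\rm op}\le2$, and the absolute values of its polynomial coefficients sum to at most $C|s|w$.*

*Proof.* Consider one term $\int\prod_j(m_jq)$. For $\sigma\in\{\pm1\}^\nu$ put $\mu_\sigma=1+\frac1{2\nu}\sum_j\sigma_jm_j$. This symbol has values in $[\frac12,\frac32]$ and equals one outside the supports of the $m_j$. Polarization gives
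$$\sum_\sigma\sigma_1\cdots\sigma_\nu\,(\mu_\sigma q)^\nu=\frac{\nu!}{\nu^\nu}\prod_j(m_jq).$$
Apply the multiplier $\operatorname{diag}(\mu_\sigma,\mu_\sigma^{-1})$, then the shear with $g(q)=-\gamma\nu q^{\nu-1}$, then the inverse multiplier. The result is the time-one flow of $\gamma\int(\mu_\sigma q)^\nu$. All these flows fix $q$, so their composition is exactly the flow of the sum of their Hamiltonians. Finally, conjugate by $U$. □

**Lemma 6** (Three-wave filters). *Let $V$ be a $(\Lambda,n)$-line potential with $n\ge2$, and let $0<\eta<1$. Then $\|X_V\|\le C\Lambda$. There is a cubic potential $\tilde V$ with $\|X_{\tilde V}-X_V\|\le C\Lambda\eta$ and symbols supported in $|k|\le2\Lambda(n+1)$. It can be chosen with either of the following bounds:*

*(a) rank at most $C(\Lambda,\eta)\sqrt{\log n}$ and weight at most $\Lambda$;*

*(b) rank one and weight at most $\exp(C(\Lambda,\eta)n^2)$.*

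*Proof.* *Step 1. Reduction to an equality test.* Write cubic forms in $q$ as $\sum_{x,y}v(x,y)\hat q_x\hat q_y\hat q_{-x-y}$. The field of such a form has norm at most $C\sup|v|$. The kernel of $V$ is $\lambda_j$ at $\pm(a(j),b(j))$ and zero elsewhere. The kernel of $\int(m_1q)(m_2q)(m_3q)$ is $m_1(x)m_2(y)m_3(x+y)$.

Put $s(j)=a(j)+b(j)$. We use symbols
$$m_1(\pm a(j))=\frac{\lambda_j}\Lambda\gamma_1(j),\qquad m_2(\pm b(j))=\gamma_2(j),\qquad m_3(\pm s(j))=\gamma_3(j)\qquad(0\le j\le n),$$
which vanish elsewhere. The resulting kernel vanishes unless $|x|=a(j_1)$, $|y|=b(j_2)$ and $|x+y|=s(j_3)$ for some indices. According to whether $x$ and $y$ have equal or opposite signs,
$$a_1j_1+b_1j_2=(a_1+b_1)j_3\qquad\text{or}\qquad s(j_3)=|a(j_1)-b(j_2)|.\tag{6}$$
The second alternative excludes $j_1=j_2=j_3$. It therefore suffices to approximate the indicator of $j_1=j_2=j_3$ within $\eta$, on triples satisfying (6), by a linear combination of products $\gamma_1(j_1)\gamma_2(j_2)\gamma_3(j_3)$.

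*Step 2. Proof of (b).* Both alternatives imply $0\le(a_1+b_1)j_3\le a_1j_1+b_1j_2$. By strict convexity, the integer $a_1j_1^2+b_1j_2^2-(a_1+b_1)j_3^2$ is nonnegative, and it vanishes exactly when $j_1=j_2=j_3$. The single product
$$\eta^{a_1j_1^2}\,\eta^{b_1j_2^2}\,\eta^{-(a_1+b_1)j_3^2}$$
is therefore accurate within $\eta$. Normalizing its last factor to be at most one gives the weight bound.

*Step 3. A Behrend coloring.* Let $m=\lceil\sqrt{\log_2(n+1)}\rceil$, $B=2^m$ and $\theta=1+1/\Lambda$. Let $\mathbf d(j)$ be the vector of the $m$ digits of $j$ in base $B$. Color $j$ by the three data
$$\lfloor\log_\theta s(j)\rfloor,\qquad\lfloor(a_1+b_1)\mathbf d(j)/B\rfloor\ \text{(coordinatewise)},\qquad|\mathbf d(j)|^2 .$$
The number $\chi$ of colors satisfies $\log(2\chi)\le C(\Lambda)\sqrt{\log n}$.

Suppose that a triple satisfying (6) is monochromatic. We have $s(j)\ge\theta\max(a(j),b(j))$ for every $j$. The first datum then gives $s(j_3)>\max(a(j_1),b(j_2))$, which excludes the second alternative. By the second datum, every coordinate of
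$$\mathbf z=a_1\mathbf d(j_1)+b_1\mathbf d(j_2)-(a_1+b_1)\mathbf d(j_3)$$
has absolute value less than $B$. The first alternative says that $\sum_t\mathbf z_tB^t=0$. Reducing modulo $B$ repeatedly gives $\mathbf z=0$. By the third datum the three digit vectors lie on one sphere, so strict convexity makes them equal. Thus, on triples satisfying (6), equality of colors is equivalent to equality of indices.

*Step 4. Proof of (a).* Assign two independent uniform signs to each color, and let $\gamma_1(j),\gamma_2(j)$ be the signs of the color of $j$. Put $\gamma_3=\gamma_1\gamma_2$. The mean of $\gamma_1(j_1)\gamma_2(j_2)\gamma_3(j_3)$ is one if the three colors agree, and zero otherwise. Take $r=\lceil C\eta^{-2}\log(2\chi)\rceil$ independent copies. By Hoeffding's inequality and a union bound over the $\chi^3$ triples of colors, their average is within $\eta$ of this mean everywhere, with positive probability. □

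Let $J\ge2$ and $K'\ge J$ be integers. Call $\phi:\mathbb Z\to\mathbb C$ a *$J$-profile* if $\phi(0)=1$, $|\phi|\le1$, $\phi(-\Omega)=\overline{\phi(\Omega)}$, and $\phi(\Omega)=0$ for $|\Omega|>J$. Define the real Hamiltonian
$$H_\phi=\sum_{\substack{k_1+k_3=k_2+k_4\\|k_1|,\dots,|k_4|\le K'}}\phi(\Omega)\,\psi_{k_1}\bar\psi_{k_2}\psi_{k_3}\bar\psi_{k_4}.$$

**Lemma 7** (Decomposition with boundedly many terms). *There is $\Lambda=\Lambda(J)$ such that, for every $K'\ge J$ and every $J$-profile $\phi$, the function $H_\phi$ is the sum of a remainder $E$ with $\|X_E\|\le C/J$ and at most $\Lambda$ terms of the following kinds:*

*(i) $V\circ U$, where $V$ is a quartic potential of rank one and weight at most $\Lambda$;*

*(ii) $\{V\circ U,V'\circ U'\}$, where each of $V,V'$ is either a cubic potential of rank one and weight at most $\Lambda$, or a $(\Lambda,K')$-line potential.*

*Here $U,U'$ are phase multipliers, and only frequencies $|k|\le\Lambda K'$ are involved.*

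*Proof.* Put $I_k=|\psi_k|^2$ and $\mathcal M=\sum_{0<|k|\le K'}I_k$. On the circle, $\Omega=0$ means $k_1=k_2$ or $k_3=k_2$. Hence
$$H_\phi=2\mathcal M^2+4I_0\mathcal M+I_0^2+H_{\rm low}+H_{\rm high}-\sum_{0<|k|\le K'}I_k^2.\tag{7}$$
Here $H_{\rm low}$ collects the terms with $\Omega\ne0$ and all four frequencies in $[-J,J]$. The other terms with $\Omega\ne0$ form $H_{\rm high}$.

*Step 1. Mass terms and low frequencies.* Let $\Pi$ project onto $0<|k|\le K'$, so that $\mathcal M=\int((\Pi q)^2+(\Pi p)^2)$. A phase multiplier can turn $q$ into $p$, independently on the zero mode and on the range of $\Pi$. So $I_0^2$ and $I_0\mathcal M$ are sums of boundedly many terms of kind (i), where for $I_0^2$ we use
$$|z|^4=\tfrac23\sum_{j=0}^3\big(\operatorname{Re}(e^{i\pi j/4}z)\big)^4.\tag{8}$$
Likewise, $\mathcal M^2=\{\hat q_0\mathcal M,\hat p_0\mathcal M\}$ is a sum of four terms of kind (ii).

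Frequencies in $[-J,J]$ give $|\Omega|\le2J^2$. On this range, discrete Fourier inversion writes $\phi(\Omega)1_{\Omega\ne0}=\sum_jc_je^{is_j\Omega}$, with $4J^2+1$ real coefficients $|c_j|\le1$. Therefore
$$H_{\rm low}=\sum_jc_j\int|\Pi_Je^{is_j\Delta}\psi|^4,$$
where $\Pi_J$ projects onto $[-J,J]$. By (8), this is a sum of $O(J^2)$ terms of kind (i).

*Step 2. High frequencies.* Put $T_{a,b}=\psi_a\psi_b\bar\psi_{a+b}$. A *link* is an expression $\gamma\langle T_{a,b},\overline{T_{a',b'}}\rangle$, where $a,b,a',b'\ge1$, $a+b=a'+b'$ and $|\gamma|\le4$. Its *mirror* is obtained by negating all frequencies.

A nonzero term of $H_{\rm high}$ has sides $x=k_1-k_2$ and $y=k_3-k_2$ with $0<2|xy|\le J$. Its frequencies thus lie in an interval of length $|x|+|y|\le J$. One of them has absolute value greater than $J$, so they are all positive or all negative.

In the positive case, the sets $\{k_1,k_3\}$ and $\{k_2,k_4\}$ are disjoint, and $k_1+k_3$ exceeds all four frequencies. Only the frequency $k_1+k_3$ contributes to the bracket, so
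$$\psi_{k_1}\bar\psi_{k_2}\psi_{k_3}\bar\psi_{k_4}=\langle T_{k_1,k_3},\overline{T_{k_2,k_4}}\rangle .$$
Thus $H_{\rm high}$ is a sum of links and their mirrors. Group these links into one *family* for each pair $(x,y)$, indexed by $j=\max(k_1,\dots,k_4)-J-1$.

*Step 3. The diagonal and Euclid's algorithm.* Let $R_{a,b}=\langle T_{a,b},\overline{T_{a,b}}\rangle$. Differentiation gives
$$R_{a,a}=I_a^2-4I_aI_{2a},\qquad R_{a,b}=I_aI_b-I_aI_{a+b}-I_bI_{a+b}\quad(a\ne b).$$
For $1\le a<b$, call $\{a,b-a\}$ the parent of $\{a,b\}$. Let $\ell(a,b)$ be the number of parent steps needed to reach two equal numbers. These steps preserve the greatest common divisor. We claim that
$$\sum_{a=1}^{K'}I_a^2=\sum_{a=1}^{K'}R_{a,a}+4{\sum}'\Big(1-\frac{\ell(a,b)}J\Big)R_{a,b}+\frac4J{\sum}'I_aI_b,\tag{9}$$
where $\sum'$ runs over $1\le a<b$ with $\gcd(a,b)\le K'$ and $\ell(a,b)\le J$.

To check this, fix such a pair and write $\ell=\ell(a,b)$. On the right, the monomial $I_aI_b$ receives $4(1-\ell/J)$ from its own term $R_{a,b}$. It receives $-4(1-(\ell-1)/J)$ from its unique parent, including when $\ell=1$, and $4/J$ from the last sum. The total is zero. Pairs with $\ell=J+1$ receive nothing, because their parent has coefficient zero. This proves (9).

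The last term of (7) is therefore a sum of links and their mirrors, plus
$$E=-\frac4J{\sum}'(I_aI_b+I_{-a}I_{-b}).$$
We have $|(X_E)_k|\le\frac8J|\psi_k|\sum_aI_a$, so $\|X_E\|\le8/J$. Group these links into one family for each ratio $a:b$, indexed by $j=\gcd(a,b)-1$. There are at most $2^J$ ratios, and their entries in lowest terms are at most $2^J$.

*Step 4. From links to brackets.* The total number of families is bounded in terms of $J$. Within a family, $a,b,a',b'$ are affine functions of an index $0\le j\le K'$, with positive integer coefficients bounded in terms of $J$. A link involves at most five frequencies, and a frequency occurs in at most five links of a family. Greedy coloring therefore splits each family into at most $21$ classes, each consisting of links with pairwise disjoint sets of frequencies.

For one class, put
$$\mathcal T=\sum\gamma\,(T_{a,b}+T_{-a,-b}),\qquad\mathcal T'=\sum(T_{a',b'}+T_{-a',-b'}).$$
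By disjointness, $\langle\mathcal T,\overline{\mathcal T'}\rangle$ is the sum of the links of the class and their mirrors. The total over all classes is real, so we may replace each summand by its real part,
$$\operatorname{Re}\langle\mathcal T,\overline{\mathcal T'}\rangle=\tfrac12\{\operatorname{Im}\mathcal T,\operatorname{Re}\mathcal T'\}-\tfrac12\{\operatorname{Re}\mathcal T,\operatorname{Im}\mathcal T'\}.$$

It remains to express $\operatorname{Re}\mathcal T$ through line potentials. The other three entries have the same form with different coefficients $\gamma$. Let
$$V=\sum2|\gamma|\operatorname{Re}(\hat q_a\hat q_b\overline{\hat q_{a+b}}),$$
which is a line potential. For each link in the class, let $U_\theta$ multiply the modes $\pm a,\pm b$ by $e^{i\theta}$ and the modes $\pm(a+b)$ by $e^{-i\theta-i\arg\gamma}$. Disjointness makes this a well-defined phase multiplier.

Since $\hat q_k=(\psi_k+\bar\psi_{-k})/2$, the real function $V\circ U_\theta$ contains only the harmonics $e^{\pm i\theta}$ and $e^{\pm3i\theta}$. The coefficient of $e^{3i\theta}$ is $\mathcal T/8$. Consequently
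$$\operatorname{Re}\mathcal T=\tfrac43\sum_{j=0}^2V\circ U_{2\pi j/3}.$$
Expanding the brackets gives boundedly many terms of kind (ii). □

*Proof of Theorem 4.* We apply Lemma 4, choosing $\delta,J,\eta,n$ in this order. None of them depends on $K$.

*Step 1. The cubic maps.* Put $\delta=\varepsilon/C$, with $C\ge1$ from Lemma 4. Choose $J\ge2$ so that $C/J+2/(\tau J)\le\delta/2$, where $C$ is now the constant of Lemma 7. Let $K'=\max(J,\lceil K\log_2(1/\delta)\rceil)$. Let $\kappa_t=e^{it\tau\Omega}$ when all four frequencies lie in $Q_{K'}$, and $\kappa_t=0$ otherwise.

For any $n$ and $1\le j\le n$, the function
$$\phi_j(\Omega)=1_{|\Omega|\le J}\;n\int_{(j-1)/n}^{j/n}e^{it\tau\Omega}dt$$
is a $J$-profile. The field of $-H_{\phi_j}/4$ is $F[\phi_j(\Omega)]$ with all four frequencies restricted to $Q_{K'}$. It has norm at most one.

Decompose $-H_{\phi_j}/4$ by Lemma 7 and drop the remainder. Replace each line potential by its approximation from Lemma 6, using the version that matches the part of the theorem being proved. Let $F_j$ be the field of the resulting Hamiltonian.

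The field of a Poisson bracket is, up to sign, the commutator $[X,Y]=Y'X-X'Y$ of the two fields, where primes denote derivatives. For quadratic fields it is bilinear, with norm at most $C\|X\|\|Y\|$. So we can choose $\eta=\eta(\Lambda,\delta)$ such that the replacements change the total field by at most $\delta/2$. Then $\|F_j\|\le2$. For $|\Omega|>J$ we have $|\int_0^te^{it'\tau\Omega}dt'|\le2/(\tau J)$. Therefore
$$\|\Theta_m\|\le\frac CJ+\frac\delta2+\frac2{\tau J}\le\delta,$$
which is condition (ii) of Lemma 4.

*Step 2. The blocks.* Each $F_j$ is a sum of at most $\Lambda$ terms. Each term is a cubic field $Z$ or a commutator $[X,Y]$ of quadratic fields, and all these fields are covered by Lemma 5. Their norms are bounded in terms of $\Lambda$ alone. This is also true in case (b), where the weights are large, because Lemma 6 bounds the fields directly.

Put $s=n^{-1/2}$. Realize a term $Z$ by $I+sZ$, and a term $[X,Y]$ by
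$$(I-sY)\circ(I-sX)\circ(I+sY)\circ(I+sX).$$
The shear fields satisfy $X'X=Y'Y=0$, so this composition is $I+s^2[X,Y]$ up to terms of order $s^3$. Let $B_j$ be the composition of these maps over all terms of $F_j$.

The map $B_j(u)$ is a polynomial in $s$ whose coefficient of $s^l$ is homogeneous of degree $l+1$ in $u$. Its degree and the norms of its coefficients are bounded in terms of $\Lambda$. Hence
$$\|B_j(u)-u-F_j(u)/n\|\le C(\Lambda)\,n^{-3/2}\|u\|^4\qquad(\|u\|\le1).$$
Choosing $n\ge\max(1/\delta,\,C(\Lambda)^2/\delta^2)$ gives condition (i). By Lemma 4, the network $G=S_1\circ B_n\circ\cdots\circ B_1$ has error at most $\varepsilon$.

*Step 3. Depth and gain.* The network consists of $S_1$ and at most $4n\Lambda$ flows from Lemma 5. Each flow has derivative $I$ at the origin, so all symbols $P_l(k)$ of $G$ have norm at most $2$. Also $K'\le C(\varepsilon,\tau)K$, which bounds the retained modes.

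In case (a), each potential has rank $O(\sqrt{\log K})$ and weight $O(1)$. In case (b), each has rank one and weight $e^{O(K^2)}$. The implied constants depend only on $\varepsilon$ and $\tau$. Lemma 5 converts these into the stated bounds on depth and gain. □
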